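# Lower Bounds on the Tracking Error of Quasi-Newton ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** BFGS-ADMM replaces the primal subproblem of distributed ADMM by one quasi-Newton step. Its claimed analytical advantage over first order methods is that the resulting error is $o(\|x_{t+1}-x_t\|)$. We study when this is attainable.

In dimension $d\ge2$, no deterministic rule that builds a Hessian approximation from an agent's own iterates and gradients attains it for all strongly convex $C^2$ costs and convex regularizers, however much memory it uses. This holds on every connected graph, provided the Hessians and their approximations are small relative to the ADMM parameters.

Along linearly convergent runs, BFGS does attain it when the modulus of continuity $\omega$ of the Hessians satisfies $\int_0^1\omega(r)^2\,dr/r<\infty$. When the integral diverges and $d\ge3$, every formula in a broad class of smooth secant updates fails on some instance. The number of bad iterations matches our upper bound for BFGS up to constants. Even for quadratic costs, the relative errors of these formulas can exceed a multiple of any prescribed square-summable sequence. The hard instances use a specially constructed regularizer. They start from zero when the Hessians are small, and from a chosen state otherwise.

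## I. INTRODUCTION

Estimation, control and learning over networks often lead to the problem

$$\underset{\hat x\in\mathbb R^d}{\text{minimize}}\ \Big\{\sum_{i=1}^m f^i(\hat x)+g(\hat x)\Big\},\tag{1}$$

where only agent $i$ knows the smooth cost $f^i$, and $g$ is a convex regularizer. The Alternating Direction Method of Multipliers (ADMM) needs only communication between neighbors and converges linearly for smooth strongly convex costs [2]. Its drawback is that each agent solves an optimization problem at every iteration.

Inexact variants replace the gradient at the next iterate by a model. They are compared through the model error $e_t$, measured against the step $s_t=x_{t+1}-x_t$. Linearized ADMM [3] has $e_t=O(\|s_t\|)$. Exact Hessians give $e_t=o(\|s_t\|)$ along convergent runs for all $C^2$ costs, and $O(\|s_t\|^2)$ for Lipschitz Hessians [4].

Li, Gong, Freris, Voulgaris and Stipanović [1] proposed BFGS-ADMM to obtain this benefit from gradients alone; see also [5]. They prove $\|e_t\|\le\|B_{t+1}-B_t\|\|s_t\|$ for the BFGS matrices $B_t$. In their Remark 3 they infer $e_t=o(\|s_t\|)$, because steps and gradient differences vanish. However, the BFGS formula is unchanged when these two vectors are scaled together, so the inference does not follow. We ask whether the conclusion holds, whether it can be sharpened, and whether another approximation would do better.

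The property in question is essentially the Dennis–Moré condition [6], classically established for Hölder continuous Hessians [6], [7]. The closest earlier result is that of Byrd and Nocedal [8]. It covers BFGS with arbitrary step directions, provided the relative errors of the secant pairs are summable. Under linear convergence this is guaranteed by the Dini condition $\int_0^1\omega(r)\,dr/r<\infty$. Griewank [9] used their potential function to obtain R-superlinear convergence of partitioned BFGS under strict differentiability alone.

Counterexamples for quasi-Newton methods are usually built by prescribing a trajectory and interpolating a function [10]–[12], and we follow that route. Those works treat one formula, driven by its own line search. We are not aware of earlier lower bounds on the tracking error that cover all secant formulas of the kind considered here, or all gradient-based rules.

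**Contributions:** (i) For $d\ge2$ and sufficiently large ADMM parameters, no bounded deterministic rule based on an agent's own iterates and gradients achieves $e_t=o(\|s_t\|)$ on all $C^2$ costs (Theorem 1). (ii) Along linearly convergent runs, BFGS achieves it on a smoothness class exactly when $\omega^2$ satisfies the Dini condition. For $d\ge3$, no regular secant formula, as defined in Section II, does better (Theorems 2 and 3). In particular, the conclusion of [1, Remark 3] can fail under all assumptions of [1]. (iii) Our bounds on the number of bad iterations and on the growth of $B_t$ are tight up to constants, and square summability of the relative errors is optimal on quadratic costs. The upper bound is a short refinement of [8], [9]. The main contribution is the lower bounds.

**Notation:** Superscripts index agents and subscripts index iterations. Norms are Euclidean or spectral. A run converges linearly if its distance to the solution is $O(q^t)$ for some $q<1$.

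## II. PRELIMINARIES

### A. Problem formulation

The agents form a connected graph with degree matrix $\Delta$, signed Laplacian $L_s$ and unsigned Laplacian $L_u=2\Delta-L_s$. These act blockwise on $x=(x^1,\dots,x^m)$. Agent $l$ holds the regularizer. We write $Cx=x^l$ and $F(x)=\sum_if^i(x^i)$.

*Assumption 1.* Each $f^i$ is $C^2$ with $m_fI\preceq\nabla^2f^i\preceq M_fI$, where $m_f>0$. The function $g$ is proper, closed and convex.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. The Hessian of $f$ *has modulus* $\omega$ if $\|\nabla^2f(x)-\nabla^2f(x')\|\le\omega(\|x-x'\|)$ for all $x,x'$. Define

$$\Omega(T)=\sum_{t=0}^{T-1}\omega(2^{-t})^2 .$$

Then $\Omega(T)=o(T)$, and $\Omega$ is bounded if and only if

$$\int_0^1\frac{\omega(r)^2}{r}\,dr<\infty.\tag{2}$$

For fixed $R>0$ and $q\in(0,1)$, the sum $\sum_{t<T}\omega(Rq^t)^2$ is within constant factors of $\Omega(T)$. Indeed, concavity removes $R$, and grouping terms into blocks of fixed length changes the ratio $q$.

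### B. Hessian approximations

A *rule* is any deterministic map from an agent's history $(x^i_j,\nabla f^i(x^i_j))_{j\le t}$ to a matrix $B^i_t$. It need not be continuous or have bounded memory, and agents may use different rules.

Let $s^i_t=x^i_{t+1}-x^i_t$ and $y^i_t=\nabla f^i(x^i_{t+1})-\nabla f^i(x^i_t)$. A *regular secant formula* is a rule $B^i_{t+1}=\mathcal U(B^i_t,s^i_t,y^i_t)$, skipped when $s^i_t=0$. Here $\mathcal U$ is defined for $B\succ0$ and $s^\top y>0$, has symmetric positive definite values, and satisfies:

- $\mathcal U(B,s,y)s=y$ and $\mathcal U(B,s,Bs)=B$;
- $\mathcal U(B,ks,ky)=\mathcal U(B,s,y)$ for $k>0$;
- $\mathcal U$ is $C^2$ near the triples with $y=Bs$.

The class contains DFP, the convex Broyden family with a fixed parameter, and BFGS:

$$\mathcal U(B,s,y)=B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{s^\top y}.\tag{3}$$

It does not contain SR1, which is not smooth at $y=Bs$.

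### C. Quasi-Newton ADMM

Fix $\mu_1,\mu_2,\epsilon>0$. Let $B_t=\operatorname{diag}(B^i_t)$ and $D=\Delta/\mu_1+C^\top C/\mu_2+\epsilon I$. The iteration of [1] updates the state $\sigma_t=(x_t,\theta_t,\phi_t,\lambda_t)$ by

$$(B_t+D)s_t=-\Big[\nabla F(x_t)+\phi_t+\tfrac1{2\mu_1}L_sx_t+C^\top\big(\lambda_t+\tfrac1{\mu_2}(x^l_t-\theta_t)\big)\Big],\tag{4a}$$

$$\theta_{t+1}=\mathbf{prox}_{\mu_2g}(x^l_{t+1}+\mu_2\lambda_t),\tag{4b}$$

$$\phi_{t+1}=\phi_t+\tfrac1{2\mu_1}L_sx_{t+1},\tag{4c}$$

$$\lambda_{t+1}=\lambda_t+\tfrac1{\mu_2}(x^l_{t+1}-\theta_{t+1}).\tag{4d}$$

All states satisfy $\sum_i\phi^i_t=0$. BFGS-ADMM uses (3), with $\sigma_0=0$ and $B_0=aI$. The *tracking error* and its relative size are

$$e_t=\nabla F(x_t)+B_ts_t-\nabla F(x_{t+1}),\qquad \eta_t=\|e_t\|/\|s_t\|,\tag{5}$$

with $\eta_t=0$ if $s_t=0$. By *exact ADMM* we mean (4) with $\nabla F(x_{t+1})$ in place of the model gradient $b_t=\nabla F(x_t)+B_ts_t$.

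Let $P=L_u/(2\mu_1)+\epsilon I$. Given (4c), equation (4a) is equivalent to

$$b_t+Ps_t+\phi_{t+1}+C^\top\big(\lambda_t+\tfrac1{\mu_2}(x^l_{t+1}-\theta_t)\big)=0.\tag{6}$$

Given (4d), equation (4b) is equivalent to $\lambda_{t+1}\in\partial g(\theta_{t+1})$.

## III. CONSTRUCTION OF HARD INSTANCES

An agent in ADMM does not choose the directions along which it samples curvature. We show that a convex regularizer can dictate these directions to agent $l$.

We place the solution at the origin. For a unit vector $u$, consider sequences satisfying

$$\|z_t+q^tu\|\le\tau q^t\quad(t\ge t_0),\tag{7}$$

where $0<q<1$ and $0<\tau\le(1-q)/8$. Put $R_t=(1+\frac{1-q}4)q^t$.

**Lemma 1.** Let (7) hold and let $\|v_t\|\le\delta_tq^t$, with $\delta=\sup_t\delta_t<\infty$. There is a $C^1$ function $\Psi$, vanishing for $\|x\|\ge R_{t_0}$, such that $\nabla\Psi(z_t)=v_t$, $\nabla\Psi(0)=0$, and $\nabla\Psi$ is $K\delta$-Lipschitz. The constant $K$ depends only on $q$ and $d$. If $\delta_t\to0$, then $\Psi$ is $C^2$. If $\delta_t\le\omega(q^t)$, then its Hessian has modulus $K\omega$.

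*Proof:* See Appendix A.

**Lemma 2.** There are $q,\tau,t_0$, constants $c_0,\gamma>0$, and $\nu_0\in(0,\epsilon/8]$, depending only on the graph and on $l,d,\mu_1,\mu_2,\epsilon$, with the following property. Start from $x^i_0=\theta_0=-c_0u$ and zero dual variables. Suppose that $\|\nabla f^i(x)\|\le\nu_0\|x\|$ and that all matrices $B^i_t$ have norm at most $\nu_0$.

(a) The *free run*, obtained with $g=\frac\gamma2\|\cdot\|^2$, satisfies $\|x^l_t\|>R_{t_0}$ for $t<t_0$.

(b) For every sequence satisfying (7), there is a convex $g$ with Lipschitz gradient and $\nabla g(0)=0$ such that $x_t$ agrees with the free run for $t<t_0$, $x^l_t=z_t$ for $t\ge t_0$, and $\sigma_t=O(q^t)$.

For $t\ge t_0$, the bound on $B^l_t$ may be replaced by $B^l_t\succ0$ and $\|B^l_t(z_{t+1}-z_t)\|\le\nu_0\|z_{t+1}-z_t\|$, where $B^l_t$ is computed from the prescribed history.

*Proof:* See Appendix B.

*Remark 1:* Translating by $c_0u$ turns this start into the zero initialization of [1]. A rule composed with a fixed translation is again a rule, so nothing is lost. Moreover, multiplying $1/\mu_1$, $1/\mu_2$ and $\epsilon$ by a common factor multiplies $\nu_0$ by that factor. Any given bounds on the Hessians and on $B_t$ are therefore covered once these parameters are scaled up enough.

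For secant formulas, the smallness condition can be dropped if we may choose the initial state.

**Lemma 3.** Let $a>0$. There are $q$ and $\tau$ with the following property. Let (7) hold with $t_0=0$, and let $\|b^l_t-az_{t+1}\|\le\tau q^t$. Then there are a convex $g$, with Lipschitz gradient and $\nabla g(0)=0$, and states $\sigma_t=O(q^t)$ with $x^l_t=z_t$, that satisfy (6) and (4b)–(4d) with $b^i_t=ax^i_{t+1}$ for $i\ne l$.

*Proof:* See Appendix C.

## IV. TRACKING ANALYSIS

Throughout this section the graph, the agent $l$ and the parameters $\mu_1,\mu_2,\epsilon$ are arbitrary but fixed, and $\nu_0$ is given by Lemma 2. Our first result covers rules of any form. Its proof is a diagonal argument in the spirit of [13], [14].

**Theorem 1.** Let $d\ge2$ and $0<m_f<M_f\le\nu_0$. Let the agents use any rules whose outputs have norm at most $\nu_0$. There is an instance satisfying Assumption 1 on which (4), started from zero, converges linearly and $\limsup_t\eta_t>0$.

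*Proof:* Fix orthonormal vectors $u,w$, put $a=(m_f+M_f)/2$, and let $\beta>0$ be small. Every cost equals $\frac a2\|x\|^2$, except that we will alter $f^l$ inside the ball of radius $R_{t_0}$. By Lemma 2(a), this does not affect the history before $t_0$.

We prescribe points $z_t$ and gradients $az_t+v_t$ for agent $l$, using a counter $k$ that starts at $1$. At the times $t=t_0,t_0+2,\dots$, set $z_t=-q^tu$ and $v_t=0$. The history then determines $E=B^l_t-aI$. We take $z_{t+1}=q^{t+1}(-u+\zeta w)$ according to one of three options:

| Option | $\zeta$ | $v_{t+1}$ | Resulting $q^{-t}e^l_t$ |
|---|---|---|---|
| stay | $0$ | $0$ | $(1-q)Eu$ |
| test | $\tau$ | $0$ | $(1-q)Eu+q\tau Ew$ |
| probe | $\tau/k$ | $\beta\zeta q^{t+1}w$ | $(1-q)Eu+\frac{q\tau}k(Ew-\beta w)$ |

If $\|Ew\|\ge\beta/2$, either *stay* or *test* gives $q^{-t}\|e^l_t\|\ge q\tau\beta/4$. Choose that option and increase $k$ by one. Otherwise $\|Ew-\beta w\|\ge\beta/2$, so either *stay* or *probe* gives $q^{-t}\|e^l_t\|\ge q\tau\beta/(4k)$. Choose that option and keep $k$.

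Suppose that $k\to\infty$. Then the first bound holds infinitely often, and $v_t=o(q^t)$. Lemma 1 gives a $C^2$ cost $f^l=\frac a2\|x\|^2+\Psi$ with the prescribed gradients.

Suppose instead that $k$ is eventually constant. Then the second bound holds infinitely often with a fixed $k$, and $v_t=\beta(w^\top z_t)w$ for all large $t$. Let

$$Q(x)=\tfrac\beta2\chi(x/R_{t_0})(w^\top x)^2,$$

where $\chi$ is smooth, supported in the unit ball, and equal to one near zero. The vectors $v_t-\nabla Q(z_t)$ are $O(\beta q^t)$ and vanish for large $t$. Applying Lemma 1 to them gives a $C^2$ cost $f^l=\frac a2\|x\|^2+Q+\Psi$ with the prescribed gradients.

In both cases $\nabla f^l(0)=0$ and $\|\nabla^2f^l-aI\|=O(\beta)$, with a constant independent of the options chosen. Hence Assumption 1 holds for small $\beta$. Lemma 2(b) supplies $g$ and gives $\|s_t\|=O(q^t)$, so $\limsup_t\eta_t>0$. ∎

Some condition beyond continuity of the Hessian is therefore needed. We next show how much BFGS needs.

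**Theorem 2.** Let Assumption 1 hold and let $x_\star$ solve (1). Suppose $\|\nabla^2f^i(x)-\nabla^2f^i(x_\star)\|\le\omega(\|x-x_\star\|)$ for all $i$ and $x$. For every linearly convergent run of (4) with the BFGS formula and $B_0\succ0$, there is a constant $K$ such that

$$\|B_T\|+\sum_{t<T}\min\{\eta_t,\eta_t^2\}\le K\,\Omega(T)\qquad(T\ge1).\tag{8}$$

In particular, (2) implies that $B_t$ is bounded and $\sum_t\eta_t^2<\infty$.

*Proof:* Fix an agent and let $A=\nabla^2f^i(x_\star)$. Since (3) is invariant under linear changes of variables, we may work with

$$B=A^{-1/2}B^i_tA^{-1/2},\qquad s=\frac{A^{1/2}s^i_t}{\|A^{1/2}s^i_t\|},\qquad y=\frac{A^{-1/2}y^i_t}{\|A^{1/2}s^i_t\|}.$$

Steps with $s^i_t=0$ contribute nothing. If $\|x^i_t-x_\star\|\le Rq^t$ for all $t$, then $\|y-s\|\le\omega(Rq^t)/m_f$ and $s^\top y\ge m_f/M_f$.

Following [8], let $\psi(B)=\operatorname{tr}B-\ln\det B$. The update multiplies the determinant by $s^\top y/s^\top Bs$. Therefore

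$$\psi(B_+)-\psi(B)=\Phi(y)-\Phi(Bs),\qquad \Phi(v)=\frac{\|v\|^2}{s^\top v}-1-\ln s^\top v.\tag{9}$$

Write $v=ks+v_\perp$ with $v_\perp\perp s$ and $k>0$. Then $\Phi(v)=\|v_\perp\|^2/k+k-1-\ln k$. The scalar inequalities

$$\frac{(k-1)^2}{2\max\{k,1\}}\le k-1-\ln k\le\frac{(k-1)^2}k$$

give, with $r=\|v-s\|$,

$$\frac{r^2}{2(1+r)}\le\Phi(v)\le\frac{r^2}{k}.$$

Thus $\Phi(y)=O(\omega(Rq^t)^2)$. Put $r_t=\|Bs-s\|$. Summing (9) and using $\psi(B)\ge\frac12\operatorname{tr}B$ yields

$$\|B^i_T\|+\sum_{t<T}\min\{r_t,r_t^2\}=O(\Omega(T)).$$

Finally, $\|e^i_t\|/\|s^i_t\|\le M_f(r_t+\|y-s\|)$, and $\eta_t$ is at most the largest of these ratios. Summing over the agents proves (8). ∎

This averaged estimate is enough to preserve the asymptotic rate, even when $\eta_t$ does not tend to zero.

**Corollary 1.** Let Assumption 1 hold and consider a linearly convergent BFGS run. Suppose that one step of exact ADMM from $\sigma_t$ reduces the distance to the primal-dual solution $\sigma_\star$ by a factor $\varrho\in(0,1)$, in a fixed norm and for all large $t$. Then $\limsup_T\|\sigma_T-\sigma_\star\|^{1/T}\le\varrho$.

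*Proof:* Since $D\succeq\epsilon I$ and $\nabla F$ is monotone, $x_{t+1}$ is within $\|e_t\|/\epsilon$ of the exact primal update. The other updates are Lipschitz in $x_{t+1}$. Also, (4a) and $B_t\succ0$ give $\|s_t\|=O(\|\sigma_t-\sigma_\star\|)$. Hence each late step multiplies the distance by at most $\varrho+O(\eta_t)$. Bounded continuous Hessians satisfy the hypothesis of Theorem 2 for some modulus. By (8) and the Cauchy–Schwarz inequality, $\sum_{t<T}\eta_t=O(\sqrt{T\Omega(T)})=o(T)$. ∎

We now prepare the matching lower bounds. For a regular secant formula and a small *residual* $r=y-Bs$,

$$\mathcal U(B,s,Bs+r)=B+\Gamma(B,s)[r]+O(\|r\|^2).\tag{10}$$

The map $\Gamma(B,s)$ is linear from vectors to symmetric matrices and is $C^1$ in $(B,s)$. The secant equation gives $\Gamma(B,s)[r]\,s=r$. The next lemma says that the range of this map must turn with $s$.

**Lemma 4.** Let $a>0$. Let $d\ge3$, or let $d=2$ and $\mathcal U$ be BFGS. There are orthonormal vectors $u,w$, a unit vector $n$ and a linear functional $\pi$ such that

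$$\pi\circ\Gamma(aI,u)=0,\qquad \frac{d}{dp}\,\pi\big(\Gamma(aI,u+pw)[n]\big)\Big|_{p=0}=1.$$

*Proof:* See Appendix D.

As with commutators in geometric control, a small closed loop of secant data then leaves a second order trace in the matrix.

**Lemma 5.** Start from $B$ near $aI$ and apply three updates, with directions $u+p_j$ and residuals $r_j$. Suppose the $p_j$ are small, $\|r_j\|\le\delta$ with $\delta$ small, and the final matrix satisfies $B'u=Bu$. Then

$$B'-B=G-\Gamma(B,u)[Gu]+O(\delta^2),\qquad G=\sum_j\big(\Gamma(B,u+p_j)-\Gamma(B,u)\big)[r_j].$$

*Proof:* See Appendix E.

**Theorem 3.** Let the agents use a regular secant formula with $B_0=aI$, where $0<m_f<a<M_f$. Let $\omega$ be a modulus. Each statement below holds for some $c>0$, some instance satisfying Assumption 1, and some linearly convergent run. The run starts from zero if $M_f\le\nu_0$, and from a suitable state otherwise.

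(a) Let $d\ge3$, or let $d=2$ and the formula be BFGS. The Hessians have modulus $\omega$, and for all $T$,

$$\#\{t<T:\eta_t\ge c\}\ge c\,\Omega(T)-1/c .$$

For BFGS, in addition, $m_fI\preceq B_t\preceq M_fI$ for all $t$.

(b) Let $d\ge2$ and let $(\alpha_t)$ be any nonnegative square-summable sequence. The costs are quadratic and $\eta_t\ge c\,\alpha_t$ for all large $t$.

(c) Let $d\ge2$ and let the formula be BFGS. The Hessians have modulus $\omega$ and $\max_{t\le T}\|B_t\|\ge c\,\Omega(T)$ for all $T$.

*Proof:* Take $q,\tau,t_0$ from Lemma 2 if $M_f\le\nu_0$, and from Lemma 3 otherwise. Agents $i\ne l$ have cost $\frac a2\|x\|^2$, so their matrices remain $aI$. Let $u,w$ be orthonormal, taken from Lemma 4 in part (a). The constants $\beta$ and then $\bar\delta$ will be chosen small. Put

$$h_t=(1-q)q^t,\qquad\delta_t=\bar\delta\,\omega(q^t).$$

Let $A=aI$ in parts (a) and (c), and $A=aI-\beta ww^\top$ in part (b).

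A *move* $(p_t,n_t)$, with $p_t\perp u$ and $\|p_t\|\le\tau$, gives agent $l$ the secant pair

$$s^l_t=h_t(u+p_t),\qquad y^l_t=As^l_t+h_tn_t.$$

Write $E_t=B^l_t-A$. After division by $h_t$, the residual is $r_t=n_t-E_t(u+p_t)$, and $e^l_t=-h_tr_t$. We choose the moves for $t\ge t_0$, starting from $B^l_{t_0}=aI$. The points $z_t=-\sum_{j\ge t}s^l_j$ then satisfy (7).

Nonzero vectors $n_t$ will occur only in consecutive pairs with $n_{t+1}=-n_t/q$ and $\|n_t\|=O(\delta_t)$. Such a pair comes from changing the gradient at the single point $z_{t+1}$ by $h_tn_t$. Lemma 1 therefore gives a cost $f^l=\frac12x^\top Ax+\Psi$ that produces the moves. For small $\beta$ and $\bar\delta$, it satisfies Assumption 1 and its Hessian has modulus $\omega$. In part (b), $\Psi=0$.

Up to time $t_0$, agent $l$ observes only gradients of the form $\nabla f^l(x)=ax$. In (a) and (c) this follows from Lemma 2(a) and $\nabla\Psi(z_{t_0})=0$. In (b) it holds because the free run and $z_{t_0}$ lie on the line spanned by $u$. Thus $B^l_{t_0}=aI$, as assumed.

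In each construction, $\sup_t\|E_t(u+p_t)\|$ tends to zero with $\beta$ and $\bar\delta$. Hence Lemma 2 or Lemma 3 realizes the moves as a run with $\sigma_t=O(q^t)$. On this run $\eta_t$ is at least a fixed multiple of $\|r_t\|$. It remains to choose the moves.

*Part (a).* Suppose $Eu=0$ and $\|E\|\le\beta$. For a constant $N$ and a small $\delta$, consider the loop

$$(N\delta w,\ \delta n),\qquad(0,\ -\delta n/q),\qquad(0,0).\tag{11}$$

It ends with $E'u=0$. Its first residual is $\delta(n-NEw)$. If $N\beta\le1$, then (10) shows that all three residuals are $O(\delta)$, with a constant independent of $N$.

Apply Lemma 5, in which only the first move contributes to $G$. By Lemma 4, $\pi(G)=N\delta^2(1+o(1))$ and $\pi(\Gamma(B,u)[Gu])=O(\beta\|G\|)$. Consequently

$$\pi(E'-E)=N\delta^2(1+o(1))+O(\delta^2).$$

Here $o(1)$ refers to $\beta,\delta\to0$ with $N$ fixed, and the last constant is independent of $N$. Choose $N$ large, and then $\beta$ and $\bar\delta$ small. Every such loop with $\delta=\delta_t$ then keeps $\|E\|\le2\beta$ and satisfies

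$$\pi(E'-E)\ge\delta^2.\tag{12}$$

Fix a small $c_1\in(0,\beta)$ and repeatedly apply the following strategy at the current time $t$.

- *Hit.* If $\|E_t(u+p)\|\ge c_1$ for some admissible $p$, play $(p,0)$ for a $p$ giving equality.
- *Cycle.* Otherwise play $(0,0)$, followed by the loop (11) with $\delta=\delta_t$.

A hit is well defined by continuity. Indeed, the preceding move had $n_{t-1}=0$, so $E_t(u+p_{t-1})=0$. At the start of a cycle we have $\|E_t\|\le2c_1/\tau$. For small $c_1$, its first move therefore leaves $Eu=0$ and $\|E\|\le\beta$, as the loop requires. If a cycle directly follows another cycle, its first move changes nothing.

By (12), the values $\delta^2$ in any string of consecutive cycles sum to at most $4\beta\|\pi\|$. Each cycle has four moves, and $\delta_t$ is nonincreasing. If $H$ hits occur before time $T$, it follows that

$$\sum_{t_0\le t<T}\delta_t^2\le H\delta_{t_0}^2+16\beta\|\pi\|(H+1).$$

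Every hit has $\|r_t\|=c_1$, which proves the count.

For BFGS, (9) shows that a hit does not increase $\psi(B^l_t/a)$. During cycles, $\|E_t\|\le2\beta$. The sublevel sets of $\psi$ shrink to $I$ as the level decreases to $d$. Hence $m_fI\preceq B_t\preceq M_fI$ for small $\beta$.

*Part (b).* Now $E_{t_0}=\beta ww^\top$. At $t=t_0,t_0+3,\dots$, put $p=\bar\delta\max\{\alpha_t,\alpha_{t+1},\alpha_{t+2}\}$ and play

$$(pw,0),\qquad(-pw/q,0),\qquad(0,0).$$

The displacements along $w$ cancel, so $z_{t_0}=-q^{t_0}u$. Each loop starts and ends with $Eu=0$. By the secant equation, each residual equals $\pm p'E_jw$, where $E_j$ is the current error matrix and $p\le p'\le(1+1/q)p$.

As long as $\|E_j-\beta ww^\top\|\le\beta/2$, one move changes $E$ by $O(p)$. By Lemma 5, a complete loop changes it by only $O(p^2)$. The values $p^2$ sum to at most $\bar\delta^2\sum_t\alpha_t^2$. For small $\bar\delta$, induction therefore keeps $\|E_j-\beta ww^\top\|\le\beta/2$ forever. It follows that $\|r_j\|\ge\beta\bar\delta\alpha_j/2$ for all $j\ge t_0$.

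*Part (c).* Only the plane spanned by $u,w$ is involved. Divide matrices and gradients by $a$. Suppose that in this plane $B=\operatorname{diag}(1,\Lambda)$ with $\Lambda\ge1$, as it is at time $t_0$. With $\delta=\delta_t\le1$ and $p=\delta/(2\Lambda)$, play

$$(pw,\ \delta w),\qquad(0,\ -\delta w/q),\qquad(0,0).$$

Put $X=\Lambda p^2\le\frac14$ and $Y=p^2+p\delta\ge2X$. The first update gives

$$B_1u=u-\frac{u+\frac\delta2w}{1+X}+\frac{u+(p+\delta)w}{1+Y}.$$

All three residuals are thus $O(\delta)$, uniformly in $\Lambda$. The updates multiply the determinant by $(1+Y)/(1+X)$, by $1/(u^\top B_1u)$ and by $1$. The final matrix is $\operatorname{diag}(1,\Lambda')$, where

$$\Lambda'=\frac{\Lambda(1+Y)^2}{1+X(2+Y)}=\Lambda+\frac{\Lambda(Y-X)(2+Y)}{1+X(2+Y)}\ge\Lambda+\Lambda X=\Lambda+\frac{\delta^2}4.$$

Repeating the loop and summing proves the claim. ∎

*Remark 2:* In Theorem 3(a), take BFGS, $M_f\le\min\{\nu_0,2m_f\}$, and a modulus violating (2). Then Assumptions 1–3 of [1] hold, as does the condition $\epsilon>2(m_f+M_f)M_f/m_f$ of their convergence theorem. The run starts from zero and converges linearly. Nevertheless, neither $\eta_t$ nor $\|B_{t+1}-B_t\|\ge\eta_t$ tends to zero.

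*Remark 3:* The two lower bounds cannot be merged, because any modulus known in advance can be handled by relaxing the secant equation. Let $B^i_{t+1}$ be the Frobenius projection of $B^i_t$ onto

$$\big\{B:\ m_fI\preceq B\preceq M_fI,\ \ \|Bs^i_t-y^i_t\|\le\omega(\tfrac1{t+1})\|s^i_t\|\big\}.$$

This set contains the average Hessian over the step. Along a linearly convergent run, it eventually contains $\nabla^2f^i(x_\star)$ too. The projection inequality then gives $\sum_t\|B^i_{t+1}-B^i_t\|_F^2<\infty$. Hence $\eta_t\le\|B_{t+1}-B_t\|+\omega(\frac1{t+1})\to0$.

## V. EXAMPLES

Let $\omega(r)=(\ln(1/r))^{-p}$ near zero, and consider linearly convergent BFGS runs with $d\ge2$. Theorems 2 and 3 give the same worst-case order for $\max_{t\le T}\|B_t\|$ and for the number of iterations before $T$ with $\eta_t$ above a small constant.

| Exponent | Worst-case order | Is $e_t=o(\Vert s_t\Vert)$ guaranteed? |
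|---|---|---|
| $0<p<1/2$ | $T^{1-2p}$ | no |
| $p=1/2$ | $\ln T$ | no |
| $p>1/2$ | bounded | yes |

The Dini condition covers only $p>1$.

For quadratic costs, take $\alpha_t=1/(\sqrt t\ln t)$ for $t\ge2$ in Theorem 3(b). Since $s_t$ decays geometrically, no regular secant formula guarantees $e_t=O(\|s_t\|^{1+\delta})$ for any $\delta>0$. Exact Hessians give $e_t=0$ on the same costs.

All our lower bounds use a regularizer constructed for the given rule. We do not know whether they persist for $g=0$ or for the $\ell_1$ norm. Theorem 1 does not cover randomized rules, or rules that also read the right-hand side of (4a).

## APPENDIX

### A. Proof of Lemma 1

Let $\chi$ be smooth, supported in the unit ball, and equal to one near zero. Define $\Psi=\sum_{t\ge t_0}\Psi_t$, where

$$\Psi_t(x)=\chi\Big(\frac{8(x-z_t)}{(1-q)q^t}\Big)\,v_t^\top(x-z_t).$$

The support of $\Psi_t$ lies in the ball of radius $(1-q)q^t/4$ about $-q^tu$. These balls are disjoint, avoid the origin, and lie in the ball of radius $R_{t_0}$.

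For $j\le3$, the $j$-th derivative of $\Psi_t$ is $O(\delta_tq^{(2-j)t})$. The series therefore converges in $C^1$, and its partial sums have Hessians of norm $O(\delta)$. If $\delta_t\to0$, it converges in $C^2$.

If $\delta_t\le\omega(q^t)$, monotonicity and concavity of $\omega$ give

$$\|\nabla^2\Psi_t(x)-\nabla^2\Psi_t(x')\|=O\big(\omega(q^t)\min\{1,q^{-t}\|x-x'\|\}\big)=O\big(\omega(\|x-x'\|)\big).$$

At most two of the supports contain $x$ or $x'$, so the same bound holds for $\Psi$. ∎

### B. Proof of Lemma 2

*Step 1: a reference run.* Set $b_t=0$ and $g=\frac\gamma2\|\cdot\|^2$, with $\gamma\ge0$. The iteration acts separately on each coordinate, so take $d=1$. It is a linear map $\sigma_+=\mathcal A_\gamma\sigma$, continuous in $\gamma$, whose range lies in the subspace $\{\lambda=\gamma\theta\}$.

As in [1], use the inner product associated with

$$x^\top Px+\theta^2/\mu_2+2\mu_1\phi^\top L_s^\dagger\phi+\mu_2\lambda^2 .$$

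Multiply (6) by $x_+$ and use (4c) and (4d). On the subspace above this gives

$$\langle\sigma_+,\sigma_+-\sigma\rangle=-\theta_+\lambda_+-(\theta_+-\theta)(\lambda_+-\lambda)\le0.$$

Hence $\mathcal A_\gamma$ has bounded powers, and each eigenvalue $z$ satisfies $|z|^2\le\operatorname{Re}z$. In particular, $z=1$ or $|z|<1$.

A fixed point has $L_sx=0$, $x^l=\theta$ and $\phi+C^\top\lambda=0$. Summing the last equation over the agents gives $\lambda=0$, and then $\phi=0$ and $\gamma\theta=0$. Thus $1$ is a simple eigenvalue of $\mathcal A_0$, with eigenvector $\sigma^0=(\mathbf 1,1,0,0)$. It is not an eigenvalue for $\gamma>0$.

For small $\gamma>0$, there is consequently a simple real eigenvalue $q<1$ that tends to $1$ as $\gamma\to0$. The other eigenvalues stay in a fixed smaller disc. The spectral projection of $\sigma^0$ onto the eigenspace of $q$ tends to $\sigma^0$. It follows that $q^{-t}\mathcal A_\gamma^t\sigma^0$ converges as $t\to\infty$, and is close to $\sigma^0$ uniformly in $t$.

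With a suitable $c_0>0$, the reference run in $\mathbb R^d$ therefore satisfies

$$\bar x^l_t=-\xi_tu,\qquad\bar\theta_t=-\vartheta_tu,$$

where $\xi_t,\vartheta_t>0$, $\xi_t/q^t\to1$ and $\vartheta_t/q^t\to\vartheta>0$.

*Step 2: the other agents.* Let $J$ be the set of agents other than $l$. The rows $J$ of (6) and (4c) form a linear recursion for $(x^J,\phi^J)$, with inputs $x^l_t$, $x^l_{t+1}$ and $b^J_t$. This recursion does not involve $\gamma$.

The principal submatrix $(L_s)_{JJ}$ is positive definite because the graph is connected. With zero inputs, the computation of Step 1 applies to the form

$$x^\top P_{JJ}x+2\mu_1\phi^\top(L_s)_{JJ}^{-1}\phi,$$

and zero is the only fixed point. The recursion thus has spectral radius $q_0<1$; take $q_0=0$ if $J$ is empty. Fix $\gamma$ so that $q>\max\{q_0,1/2\}$.

*Step 3: the trajectory.* The number $\tau$ is fixed in Step 4. Given $\tau$, choose $t_0\ge2$ so large that:

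- $|\xi_t-q^t|\le\tau q^t$ and $|\vartheta_t-\vartheta q^t|\le\tau q^t$ for $t\ge t_0-1$;
- $\xi_t>R_{t_0}$ for $t<t_0$, and $\vartheta_t>\vartheta R_{t_0-1}$ for $t<t_0-1$.

This is possible because $R_t/q^{t-1}$ is a constant below one.

As $\nu_0\to0$, the first $t_0$ states of the free run tend to those of the reference run, uniformly over admissible costs and matrices. Choose $\nu_0\le\min\{\tau,\epsilon/8\}$ so that they differ by at most $\tau q^t$, and so that the strict inequalities persist for $\|x^l_t\|$ and $\|\theta_t\|$. This proves (a).

Keep the free values of $x_t,\phi_t$ for $t<t_0$, and of $\theta_t,\lambda_t$ for $t<t_0-1$. Afterwards set $x^l_t=z_t$, and compute $x^J_t$ and $\phi_t$ from (4a) and (4c). A tilde denotes the difference from the reference run. We have $\|\tilde x^l_t\|\le2\tau q^t$ for all $t$.

Let $X_T=\max_{t\le T}q^{-t}\|x_t\|$. For $t<T$, the hypotheses give $\|b_t\|\le3\nu_0X_Tq^t$. Step 2 and the identity $\phi^l=-\sum_{i\in J}\phi^i$ then yield

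$$\|\tilde x_t\|+\|\tilde\phi_t\|\le K_1(\tau+\nu_0X_T)q^t\qquad(t\le T),$$

where $K_1$ is independent of $\tau,t_0,\nu_0$. Requiring $\nu_0\le1/(2K_1)$ bounds $X_T$ uniformly. Hence $\tilde x_t$, $\tilde\phi_t$ and $b_t$ are $O(\tau q^t)$, with constants independent of $\tau$ and $t_0$.

*Step 4: the regularizer.* For $t\ge t_0-1$, define $\theta_t,\lambda_t$ by

$$\lambda_t+\theta_t/\mu_2=\lambda_{t-1}+x^l_t/\mu_2,$$

$$\lambda_t-\theta_t/\mu_2=-(b_t+Ps_t+\phi_{t+1})^l-x^l_{t+1}/\mu_2.$$

These are (4d) and row $l$ of (6). Adding them gives $\tilde\lambda_t=\frac12\tilde\lambda_{t-1}+O(\tau q^t)$. Since $q>1/2$, both $\tilde\lambda_t$ and $\tilde\theta_t$ are $O(\tau q^t)$. Therefore

$$\theta_t+\vartheta q^tu=O(\tau q^t),\qquad\lambda_t-\gamma\theta_t=O(\tau q^t).$$

For small $\tau$, Lemma 1 rescaled by $\vartheta$ gives a function $\Psi$ with $\gamma$-Lipschitz gradient and $\nabla\Psi(\theta_t)=\lambda_t-\gamma\theta_t$. Its support avoids the earlier points $\theta_t$. The function $g=\frac\gamma2\|\cdot\|^2+\Psi$ is convex and satisfies $\nabla g(\theta_t)=\lambda_t$ for all $t\ge1$, which is (4b). Since $B_t+D$ is invertible, the constructed sequence is the run of (4). ∎

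### C. Proof of Lemma 3

Work with sequences under the norm $\sup_tq^{-t}\|\cdot\|$. The shift $(Sv)_t=v_{t+1}$ has norm $q$. Equations (4c) and (4d) are solved by

$$\phi=-\tfrac1{2\mu_1}S(1-S)^{-1}L_sx,\qquad\lambda=\tfrac1{\mu_2}S(1-S)^{-1}(\theta-x^l).$$

After substitution, (6) becomes

$$Px+\tfrac1{\mu_2}C^\top\theta=C^\top(b^l-aSz)+\mathcal K(x,\theta),$$

where $\mathcal K$ is linear with norm $O(q)$. Fix $x^l=z$. The left side is invertible in $(x^J,\theta)$ because $P_{JJ}\succ0$. For small $q$, a Neumann series gives a unique solution, which depends linearly and boundedly on the data.

For $z_t=-q^tu$ and $b^l=aSz$, the solution is geometric and $\theta_t=kq^tu$. As $q\to0$, the number $k/\mu_2$ tends to the Schur complement of $P_{JJ}$ in $P$, which is positive. Fix $q$ with $k>0$. Then $\lambda_t=\gamma\theta_t$, where

$$\gamma=\frac{q(k+1)}{(1-q)k\mu_2}>0.$$

For general data, $\theta_t-kq^tu$ and $\lambda_t-\gamma\theta_t$ are $O(\tau q^t)$. For small $\tau$, the regularizer is constructed as in Step 4 of Appendix B. ∎

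### D. Proof of Lemma 4

Write $\Gamma_s=\Gamma(aI,s)$ for unit $s$. Its range $W_s$ has dimension $d$, because $\Gamma_s[r]s=r$. It suffices to find $u$, $w\perp u$ and $n$ with $\partial_w\Gamma_u[n]\notin W_u$, since a separating functional then gives $\pi$.

Suppose there are none. Along any smooth curve on the sphere we then have $\dot\Gamma=\Gamma M$, where $Mr=\dot\Gamma[r]s$ is continuous. By uniqueness for linear differential equations, the range $W_s$ is a constant space $W$. Let $W_1,\dots,W_d$ be a basis of it. For every $s\ne0$, the vectors $W_js$ span $\mathbb R^d$.

We now use an argument of Hopf [15]. The map $Q(s)=(s^\top W_js)_{j\le d}$ does not vanish for $s\ne0$. Its Jacobian is invertible, because the $W_j$ are symmetric. By homogeneity, $Q/\|Q\|$ is a local diffeomorphism of the sphere, and hence a covering. For $d\ge3$ the sphere is simply connected, so this covering is injective. This contradicts $Q(s)=Q(-s)$.

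For BFGS in any dimension $d\ge2$, we have $\Gamma_s[r]=rs^\top+sr^\top-(s^\top r)ss^\top$. Any orthonormal $u,w$ work, with $n=w$ and $\pi(E)=\frac12w^\top Ew$. ∎

### E. Proof of Lemma 5

By (10), the intermediate matrices are within $O(\delta)$ of $B$. Since $\Gamma$ is locally Lipschitz,

$$B'-B=\Gamma(B,u)\Big[\sum_jr_j\Big]+G+O(\delta^2).$$

Apply both sides to $u$. The condition $B'u=Bu$ gives $\sum_jr_j=-Gu+O(\delta^2)$. Substituting this back proves the claim. ∎
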